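\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxed,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\Swap}{\mathtt{swap}}
\newcommand{\TAS}{\mathtt{TAS}}
\newcommand{\Publish}{\mathtt{publish}}
\newcommand{\maxRound}{\mathsf{maxRound}}
\newcommand{\Pos}{\mathsf{pos}}
\newcommand{\Last}{\mathsf{last}}
\newcommand{\Below}{\mathsf{below}}
\newcommand{\Start}{\mathit{start}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\nxt}{next}

\SetKwFor{Procedure}{procedure}{}{end procedure}
\SetKw{Break}{break}
\DontPrintSemicolon

\title{A hierarchy of swap objects\\ under strong linearizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

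\maketitle

\begin{abstract}
We determine when small swap objects can implement larger ones. For
$n \ge 6$ processes and $j,k \ge 2$, a $j$-valued swap object has a
deterministic, lock-free, strongly linearizable implementation from
$k$-valued swap objects, read-write registers, max registers,
test-and-set bits, and fetch-and-increment objects if and only if
$k \ge \min(j,n+1)$. In particular, max registers and test-and-set bits
give a strongly linearizable two-valued swap, in three steps per
operation, but no lock-free three-valued one for six processes. The
obstacle disappears under ordinary linearizability: from unboundedly
many max registers and test-and-set bits we build a wait-free
$k$-valued swap that takes $O(k^4)$ steps per operation, regardless of
the number of processes.
\end{abstract}

\section{Introduction}

A swap object holds a value, and its one operation replaces that value
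and reports the value it replaced. Call the object
\concept{$k$-valued} if it can hold $k$ different values.
Aspnes~\cite{Aspnes2012} built a two-valued swap from a max register
and test-and-set bits, using three steps per operation, and remarked
that the method does not appear to reach three values. We ask whether
this boundary is a property of the objects themselves. Does each
additional value make a swap object more powerful?

If implementations need only be linearizable, the answer is no. Afek,
Weisberger, and Weisman~\cite{AfekWW1993} showed that test-and-set bits
and registers implement swap objects of every size. We show in
Section~\ref{section-ordinary} that, given max registers, a third value
does not even cost more than a constant factor. A $k$-valued swap can
be implemented in $O(k^4)$ steps for any number of processes, which
supplies the efficient three-valued swap that Aspnes asked for.

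But a linearizable implementation is not always a safe substitute for
an atomic object. Golab, Higham, and Woelfel~\cite{GolabHW2011} showed
that the substitution can give an adaptive adversary new control over
a randomized program, and introduced strong linearizability to prevent
this. Under their condition the answer to our question is yes. With
$n \ge 6$ processes, every additional value makes a swap object
strictly more powerful until it has $n+1$ values, and after that
further values add nothing (Corollary~\ref{corollary-main}). The
separations apply to deterministic lock-free implementations, and they
survive the addition of read-write registers, max registers,
test-and-set bits, and fetch-and-increment objects. Since a
rearrangement of Aspnes's algorithm is strongly linearizable, his base
objects yield exactly two values.

The closest earlier work is that of Attiya, Casta\~neda, and
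Enea~\cite{AttiyaCE2024,AttiyaCE2025}. They give strongly linearizable
implementations of a resettable test-and-set (wait-free, from
test-and-set bits and a max register) and of fetch-and-increment
(lock-free, from test-and-set bits and registers). They also show that
queues and stacks have no lock-free strongly linearizable
implementation from test-and-set, fetch-and-add, and swap. Ellen and
Sela~\cite{EllenS2025} prove a similar impossibility for bounded bags.
These impossibility results allow unbounded swap as a base object, so
they do not distinguish one swap object from another. The separation
of fetch-and-increment from test-and-set in~\cite{AttiyaCE2025} holds
only for wait-free implementations. We are not aware of an earlier
separation between swap objects of different sizes.

Our impossibility proof begins, like those in~\cite{AttiyaCE2025}, with
a valency argument~\cite{FischerLP1985,Herlihy1991} about which
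operation is linearized first. For a queue, one can finish by having
another process dequeue the first item. A swap object forgets which
operation came first, so we need a different ending. If the base
objects are small, there is a set of operations any one of which may
have come first, without anybody else knowing which. We show that all
the losers in this set must be accounted for by one and the same
value, and that too few operations supply this value.

The same argument applies to other primitives that commute or
overwrite, provided that their value-returning operations have few
possible effects. Some restriction of this kind is needed: we also
give a wait-free strongly linearizable swap with unboundedly many
values from two unbounded fetch-and-add objects.

\section{Model}

There are $n$ deterministic asynchronous processes. In one
\concept{step}, a process applies an atomic operation to a base object
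and does any amount of local computation. An implemented operation is
invoked with its first step and returns with its last. An
implementation is \concept{lock-free} if infinitely many operations
finish in every infinite execution, and \concept{wait-free} if no
operation takes infinitely many steps. In either case an operation
that runs alone finishes.

A \concept{linearization}~\cite{HerlihyW1990} of a finite execution is
a legal sequence of operations and responses that contains every
finished operation with its actual response, possibly contains some
unfinished ones, and respects the order of non-overlapping operations.
An implementation is \concept{linearizable} if every finite execution
$\alpha$ has a linearization $L(\alpha)$. It is \concept{strongly
linearizable}~\cite{GolabHW2011} if $L$ can be chosen so that
$L(\alpha)$ is a prefix of $L(\beta)$ whenever $\alpha$ is a prefix of
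$\beta$. Thus an operation that appears in $L(\alpha)$ keeps both its
position and its response in all extensions.

A $k$-valued swap holds a value in $\{0,\dots,k-1\}$; for $k=\infty$ it
holds any natural number. The objects we implement start at $0$. A
\concept{max register}~\cite{AspnesAC2012} has a write operation, which
returns nothing, and a read operation, which returns the largest value
written so far. The operation $\TAS$ sets a test-and-set bit to $1$ and
returns its old value. By the \concept{standard objects} we mean
read-write registers, max registers, test-and-set bits, and
fetch-and-increment objects. There is no limit on the number of base
objects or on the size of registers and counters. In the impossibility
results, every base object may also support a read operation.

\section{Implementations}
\label{section-implementations}

The algorithm of~\cite{Aspnes2012} is not strongly linearizable. There,
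$\Swap(v)$ first brings a max register to a round $r \equiv v \pmod 2$,
and then uses a test-and-set bit $t[r]$ to learn whether it is first in
that round. Stop two $\Swap(1)$ operations just before they access
$t[1]$, and run a $\Swap(0)$, which returns $1$. The linearization must
now begin with one of the two stopped operations, with response $0$.
But the other one can still win $t[1]$.

Algorithm~\ref{alg-bit} repairs this by doing the test-and-set before
the write. All its base objects start at $0$. It is linearized in the
same way as the resettable test-and-set of~\cite{AttiyaCE2024}, whose
reset operation returns no value.

\begin{algorithm}
\Procedure{$\Swap(v)$}{
  $r \leftarrow \maxRound$\;
  \lIf{$r \equiv v \pmod 2$}{\Return $v$}
  $b \leftarrow \TAS(t[r+1])$\;
  $\maxRound \leftarrow r+1$\;
  \leIf{$b=0$}{\Return $1-v$}{\Return $v$}
}
\caption{A strongly linearizable two-valued swap}
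\label{alg-bit}
\end{algorithm}

\begin{theorem}
\label{theorem-bit}
Algorithm~\ref{alg-bit} is a strongly linearizable two-valued swap for
any number of processes. Each operation takes at most three steps.
\end{theorem}
\begin{proof}
We extend the linearization as the execution proceeds, keeping the
value of the object equal to $\maxRound \bmod 2$. An operation whose
input matches the parity it reads is appended at that read.

A write that changes $\maxRound$ raises it from some $r$ to $r+1$. At
this step, append all operations that have read $r$ and have input
$(r+1) \bmod 2$. None of them finished earlier, since each writes $r+1$
before returning, and no later operation reads $r$. The writer has
already accessed $t[r+1]$, so one of these operations has won that bit,
and the rest have lost or will lose. Putting the winner first gives
every operation the response that the algorithm computes for it.
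\end{proof}

Once a swap object has more values than there are processes, it can
simulate any other swap object by the folklore method of trading
buffers.

\begin{theorem}
\label{theorem-buffers}
For every $j \le \infty$, one $(n+1)$-valued swap object and $n+1$
read-write registers give a strongly linearizable $j$-valued swap for
$n$ processes, with three steps per operation.
\end{theorem}
\begin{proof}
Call the registers $B[0],\dots,B[n]$. Initially $B[0]=0$, the base swap
object holds index $0$, and process $i$ holds index $i$. To perform
$\Swap(v)$, a process writes $v$ to the register whose index it holds,
trades its index for the one in the base swap object, and returns the
contents of its new register. The $n+1$ indices are always distinct,
so only the holder of an index accesses the corresponding register.
Linearize each operation at its trade. The current value is then always
in the register named by the base swap object.
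\end{proof}

Larger swap objects can also be built from fetch-and-add. The next
construction combines the dyadic positions of Afek, Morrison, and
Wertheim~\cite{AfekMW2011} with the bit interleaving used
in~\cite{AttiyaCE2024}.

\begin{theorem}
\label{theorem-faa}
Two unbounded fetch-and-add objects give a strongly linearizable
$\infty$-valued swap for $n$ processes, with at most $n+2$ steps per
operation.
\end{theorem}
\begin{proof}
The first object issues tickets $1,2,\dots$. The second is split into
one field per process according to bit positions modulo $n$. With one
fetch-and-add, a process can replace its own field and obtain the old
contents of all fields. A field encodes a pair $(S,u)$, initially
$(\emptyset,0)$, where $S$ is a finite set of tickets. The weight of
$S$ is $\sum_{i\in S}2^{-i}$. The pair whose set is heaviest is the
\concept{leader}.

To perform $\Swap(v)$, take a ticket $d$ and read the leader $(S,u)$.
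Then post $(T,v)$, where $T=\{i\in S: i<d\}\cup\{d\}$, and let $(S,u)$
now be the leader just before this post. If $T$ is heavier than $S$,
the post succeeds and the operation returns $u$. Otherwise, post again
using the new $S$.

By induction on steps, the leader changes only at successful posts and
contains only tickets of operations that have succeeded. Indeed, this
hypothesis implies that $T$ is heavier than the set from which it was
computed, because that set does not contain $d$. So $T$ is heavier than
the set it replaces in its own field. A failed post is strictly lighter
than the current leader, and therefore leaves the leader in place. We
can now linearize each operation at its successful post, with the
leader holding the current value.

It remains to count failures. When a post $T$ with ticket $e$ succeeds,
the displaced leader lies in weight between $T$ and the set from which
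$T$ was computed. These two sets agree on the tickets less than $e$, so
the displaced leader agrees with them too. Successful posts with
tickets greater than $d$ thus preserve the leader's tickets up to $d$.
It follows that a post with ticket $d$ can fail only if an operation
with a smaller ticket has succeeded since the poster's previous step.
At most $n-1$ such operations are unfinished when $d$ is issued, so $n$
posts suffice.
\end{proof}

\section{Impossibility}
\label{section-impossibility}

A deterministic object is \concept{interfering}~\cite{Herlihy1991} if,
from each state, any two operations either commute (both orders leave
the same state) or one overwrites the other (applying it second leaves
the same state as applying it alone). The standard objects, swap, and
fetch-and-add are all interfering. An operation is \concept{blind} if
its response does not depend on the state of the object.

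For the next two lemmas, fix a lock-free strongly linearizable
implementation of a swap object from interfering base objects, with
linearization function $L$. Write $\alpha p$ for the execution $\alpha$
followed by one step of $p$. Two executions \concept{look the same} to
$p$ if they leave the base objects in the same states and $p$ has taken
the same steps, with the same results, in both.

Choose at least three processes as \concept{contenders}, and give each
contender $p$ a nonzero input $v_p$. A \concept{race} is a finite
execution in which only contenders take steps, each working on the
single operation $\Swap(v_p)$. We use $p$ to name this operation as
well. By lock-freedom, every race extends to a complete one, in which
all contenders finish. Exactly one of them returns $0$, and we call it
the \concept{winner}. A race is \concept{decided for $p$} if $p$ wins
all its complete extensions.

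\begin{lemma}
\label{lemma-critical}
There is a race $\alpha$, in which no contender has finished, such that:
\begin{itemize}
\item[(a)] $\alpha p$ is decided for $p$, for every contender $p$;
\item[(b)] the next steps of all contenders after $\alpha$ access the
same base object, and each of them would change its state; and
\item[(c)] at most one of these steps is blind.
\end{itemize}
\end{lemma}
\begin{proof}
If some contender has finished in a race $\beta$, then $L(\beta)$ is
nonempty, and $\beta$ is decided for the first operation of $L(\beta)$.
The empty race is undecided, because any contender wins by running
alone. Lock-freedom prevents us from extending an undecided race
forever. So there is an undecided race $\alpha$, in which nobody has
finished, such that each $\alpha p$ is decided for some contender
$w(p)$. The function $w$ is not constant.

Suppose $w(p)\ne w(q)$. The next steps of $p$ and $q$ either access
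different objects or access one interfering object. Hence for one of
the pairs
\[
(\alpha pq,\alpha qp),\qquad (\alpha p,\alpha qp),\qquad
(\alpha pq,\alpha q),
\]
the two races look the same to every other contender $r$. Running
alone, $r$ returns the same value after both. It cannot win both, so it
wins neither. This shows that
\begin{equation}
\label{eq-pair}
w(p)\ne w(q) \quad\text{implies}\quad \{w(p),w(q)\}=\{p,q\}.
\end{equation}
If $w(p)=q$ and $w(q)=p$, take a third contender $r$. Then $w(r)$
differs from one of these, say from $w(p)$, and \eqref{eq-pair} gives
$q=w(p)\in\{p,r\}$, which is false. So $w(p)\ne w(q)$ implies $w(p)=p$.
Since $w$ is not constant, this proves (a).

Now let $p$ and $q$ be any two contenders. By (a), neither $\alpha p$
nor $\alpha pq$ looks the same to $p$ as $\alpha qp$. But $\alpha pq$
would if $p$ and $q$ accessed different objects, and $\alpha p$ would
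if the step of $q$ changed nothing. This proves (b). If both steps were
blind, then $\alpha pq$ would look the same to $p$ as $\alpha qp$ if
they commuted, and $\alpha p$ would if $p$ overwrote $q$. The case
where $q$ overwrites $p$ is symmetric. This proves (c).
\end{proof}

Call a set $R$ of contenders a \concept{tie} if there are races
$\alpha_w$, one for each $w\in R$, such that $\alpha_w$ is decided for
$w$, and any two races $\alpha_w$ and $\alpha_{w'}$ look the same to
every contender other than $w$ and $w'$. Small base objects will give
us large ties. The main lemma says that a large tie requires many
equal inputs.

\begin{lemma}
\label{lemma-tie}
Let $R$ be a tie with $|R|\ge 3$ that omits at least one contender.
Then some $|R|-1$ contenders have the same input.
\end{lemma}
\begin{proof}
If $|R|=3$ we may assume that all contenders have distinct inputs,
since otherwise there is nothing to prove.

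Fix a contender $z\notin R$. Extend each $\alpha_w$ by running the
contenders outside $R$ to completion in a fixed order, and then having
$z$ perform a further operation $\sigma=\Swap(0)$. Call the result
$\beta_w$. The added steps, and the responses of these operations, are
the same for all $w$. Moreover, $\beta_w$ and $\beta_{w'}$ still look
the same to every contender other than $w$ and $w'$.

The sequence $L(\beta_w)$ begins with $w$ and has all contenders outside
$R$ before $\sigma$. Call $u\in R$ \concept{early} in $\beta_w$ if it
too precedes $\sigma$ in $L(\beta_w)$. A contender that is not early
comes after $\sigma$ in any extension in which it is linearized.

\medskip\noindent
\emph{Claim.} Let $u,w,w'$ be distinct members of $R$. If $u$ is early
in $\beta_w$, then it is early in $\beta_{w'}$, with the same response.

\medskip
Let $a$ be the response of $u$ in $L(\beta_w)$. Then $a\ne0$, because
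$u$ is not first and all inputs before $\sigma$ are nonzero. For each
$p\in R\setminus\{u\}$, extend $\beta_p$ to $\gamma_p$ by letting $u$
finish alone and then having $z$ perform $\tau=\Swap(1)$. The added
steps are the same for all these $p$. In particular $u$ returns $a$ in
each $\gamma_p$, so if $u$ is early in $\beta_{w'}$, its response there
is $a$.

Suppose that $u$ is not early in $\beta_{w'}$. Then $u$ lies between
$\sigma$ and $\tau$ in $L(\gamma_{w'})$. Since $\sigma$ is the only
operation with input $0$, the response of $\tau$ is nonzero. This
response is the same in every $\gamma_p$, so in every $L(\gamma_p)$ the
operation $h(p)$ immediately after $\sigma$ is different from $\tau$.
The operation $h(p)$ has response $0$, so it is not $u$. It follows
$\sigma$, so it is neither $p$ nor a contender outside $R$. Thus
$h(p)\in R\setminus\{u,p\}$. There are two cases.
\begin{itemize}
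\item If $|R|=3$, then $h(w')=w$, and $L(\gamma_{w'})$ ends with
$\sigma,w,u,\tau$. So $\tau$ returns $v_u$. It must also return $v_u$
in $\gamma_w$. But there $u$ precedes $\sigma$, and no other contender
has input $v_u$, a contradiction.
\item If $|R|\ge4$, consider any $q\in R\setminus\{u\}$. The value that
$q$ returns when it finishes alone after $\gamma_p$ is the same for all
$p\in R\setminus\{u,q\}$. Let $H$ be the set of $q$ for which this value
is $0$. In such an extension of $\gamma_p$, the only operations with
response $0$ are $p$ and $h(p)$. Therefore
\[
H\setminus\{p\}=\{h(p)\}\qquad\text{for every }p\in R\setminus\{u\}.
\]
In particular $H$ is nonempty, and taking $p\in H$ gives $|H|=2$. Since
$R\setminus\{u\}$ has at least three members, we can also take
$p\notin H$. This gives $|H|=1$, a contradiction.
\end{itemize}
This proves the claim.

By the claim, we can assign each $u\in R$ a value $\rho(u)$ that does
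not depend on the choice of $w\in R\setminus\{u\}$: it is the response
of $u$ in $L(\beta_w)$ if $u$ is early there, and it is $v_u$ otherwise.

Consider the part of $L(\beta_w)$ that ends with $\sigma$. Each
operation in it except the first returns the input of the operation
before it. So the inputs of the operations before $\sigma$ form the
same multiset as the responses of the operations after $w$. Add $v_u$
to both multisets for each $u\in R$ that is not early. This gives
\begin{equation}
\label{eq-balance}
I \;=\; J \uplus \{\rho(u): u\in R\setminus\{w\}\},
\end{equation}
where all three terms are multisets, $I$ consists of the inputs of all
contenders, and $J$ consists of the responses of $\sigma$ and of the
contenders outside $R$.

Neither $I$ nor $J$ depends on $w$. Comparing \eqref{eq-balance} for
$w$ and for $w'$ therefore gives $\rho(w)=\rho(w')$. So $\rho$ is
constant on $R$, and by \eqref{eq-balance} its value occurs at least
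$|R|-1$ times in $I$.
\end{proof}

\begin{theorem}
\label{theorem-main}
Let $k\in\{2,3\}$ and $n\ge6$, or let $4\le k\le n$. There is no
lock-free strongly linearizable implementation of a $(k+1)$-valued swap
for $n$ processes from $k$-valued swap objects and standard objects.
\end{theorem}
\begin{proof}
Suppose there is one. Let $m=3$ if $k=2$, let $m=2$ if $k=3$, and let
$m=1$ otherwise. In each case $m+3\le mk\le n$. Take $mk$ contenders,
$m$ with each of the inputs $1,\dots,k$. A tie of size $m+2$ would
contradict Lemma~\ref{lemma-tie}, and we now find one.

Let $\alpha$ be the race given by Lemma~\ref{lemma-critical}, and let
$O$ be the object that all contenders are about to change. It is not a
read-write register or a max register, because writes are blind.

If $O$ is a test-and-set bit or a fetch-and-increment object, then all
the races $\alpha w$ leave it in the same state. Any $m+2$ contenders
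form a tie, with $\alpha_w=\alpha w$.

Otherwise $O$ is a $k$-valued swap object, and each contender is about
to store one of the $k-1$ values that $O$ does not hold. Since
$mk>m(k-1)$, there is a set $K$ of $m+1$ contenders that are about to
store the same value. Choose a contender $y\notin K$, and put
\[
\alpha_y=\alpha y,\qquad \alpha_w=\alpha wy\quad\text{for }w\in K.
\]
Each of these races is decided for its subscript, and each leaves in
$O$ the value stored by $y$. Process $y$ receives the same response in
all $\alpha_w$ with $w\in K$. Any other contender $u$ takes no step
after $\alpha$ in $\alpha_w$ unless $u=w$. So $K\cup\{y\}$ is a tie of
size $m+2$.
\end{proof}

\begin{corollary}
\label{corollary-main}
Let $2\le j\le\infty$ and $k\ge2$, and suppose that $n\ge6$ or $k\ge4$.
A $j$-valued swap for $n$ processes has a lock-free strongly
linearizable implementation from $k$-valued swap objects and standard
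objects if and only if $k\ge\min(j,n+1)$. When it has one, it has a
wait-free one that takes at most three steps per operation.
\end{corollary}
\begin{proof}
If $k\ge j$, use a base object directly. If $k\ge n+1$, use
Theorem~\ref{theorem-buffers}. Otherwise $k\le n$, and restricting a
$j$-valued swap to $k+1$ values would contradict
Theorem~\ref{theorem-main}.
\end{proof}

With more processes, we can allow other base objects. Say that an
object has \concept{fan-out at most $f$} if, from each state, its
non-blind operations lead in one step to at most $f$ other states.
Registers, max registers, and snapshots have fan-out $0$. Test-and-set
and fetch-and-increment have fan-out $1$. A $k$-valued swap has fan-out
$k-1$, and so does a fetch-and-add object with $k-1$ permitted nonzero
addends.

\begin{theorem}
\label{theorem-fanout}
Let $k\ge2$ and $n\ge k(k+1)$. There is no lock-free strongly
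linearizable implementation of a $(k+1)$-valued swap for $n$ processes
from interfering objects of fan-out at most $k-1$.
\end{theorem}
\begin{proof}
Take $k+1$ contenders with each of the inputs $1,\dots,k$, and let
$\alpha$ be as in Lemma~\ref{lemma-critical}. At least
$k^2+k-1>(k-1)(k+2)$ of the next steps are not blind, so some $k+3$ of
them lead to the same state. The corresponding contenders form a tie,
with $\alpha_w=\alpha w$. Since $k+3<k(k+1)$, Lemma~\ref{lemma-tie}
gives $k+2$ contenders with the same input, a contradiction.
\end{proof}

\section{Ordinary linearizability}
\label{section-ordinary}

We now drop strong linearizability and implement a $k$-valued swap from
max registers and test-and-set bits in a number of steps that depends
only on $k$. As in~\cite{AfekMW2011}, an operation captures one bit in
an ordered family of test-and-set bits, and then searches downward for
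its predecessor, blocking the bits it passes. As in~\cite{Aspnes2012},
operations with equal inputs can share a bit. The new part is the rule
for choosing a bit, which lets values that have waited longer jump
further.

A \concept{slot} is a vector in $\mathbb{N}^k$, and slots are ordered
lexicographically. The value $\val(s)$ of a nonzero slot is its last
nonzero coordinate modulo $k$, and $\val(\mathbf{0})=0$. For
$1\le i\le k$ and $0\le v<k$, let $\nxt(x,i,v)$ be obtained from $x$ by
raising coordinate $i$ to the next larger integer congruent to $v$
modulo $k$, and setting all later coordinates to $0$. This slot is
greater than $x$ and has value $v$. We call these $k^2$ slots the
\concept{successors} of $x$. They satisfy
\begin{equation}
\label{eq-persist}
s=\nxt(x,i,v)\ \text{ and }\ x\le y<s
\quad\text{imply}\quad s=\nxt(y,i,v),
\end{equation}
because such a $y$ agrees with $x$ and $s$ before coordinate $i$ and
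has $x_i\le y_i<s_i$.

We need max registers that hold slots. These come from the recursive
construction of~\cite{AspnesAC2012}, with a max register in place of
its switch bit.

\begin{lemma}
\label{lemma-slots}
A linearizable max register over $\mathbb{N}^k$ can be implemented from
integer max registers with $O(k)$ steps per operation.
\end{lemma}
\begin{proof}
Use an integer max register $A$ and, by induction, max registers $B[a]$
over $\mathbb{N}^{k-1}$ for $a\in\mathbb{N}$. A read obtains $a$ from
$A$ and $b$ from $B[a]$, and returns $(a,b)$. A write of $(a,b)$ reads
$a'$ from $A$. If $a'\le a$, it then writes $b$ to $B[a]$ and $a$ to
$A$; otherwise it stops.

Give a read rank $a$ and a write rank $\max(a,a')$. Discard unfinished
operations that have not accessed $B$. Order the rest by rank, and
within a rank by the time of their access to $B$, or to $A$ for writes
that stop. The rank of an operation is at least the value of $A$ when
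it starts and at most the value of $A$ when it finishes, so
non-overlapping operations are ordered correctly. The writes before a
read of rank $a$ have first coordinate at most $a$. Those with first
coordinate $a$ are exactly the ones that accessed $B[a]$ before the
read did, and there is at least one if $a>0$. So the read returns the
maximum.
\end{proof}

Pseudocode is given in Algorithm~\ref{alg-many}. It uses slot-valued
max registers $\Pos$ and $\Last[0],\dots,\Last[k-1]$. For each slot $s$
it also uses a slot-valued max register $\Below[s]$ and a test-and-set
bit $t[s]$. Everything starts at zero.

\begin{algorithm}
\Procedure{$\Publish(s)$}{
  $\Last[\val(s)] \leftarrow s$\;
  \lForEach{successor $r$ of $s$}{$\Below[r] \leftarrow s$}
  $\Pos \leftarrow s$\;
}
\Procedure{$\Swap(v)$}{
  $\Start \leftarrow \Pos$\;
  \While{true}{
    $x \leftarrow \Pos$\;
    \lFor{$u \leftarrow 0$ \KwTo $k-1$}{$c[u] \leftarrow \Last[u]$}
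    \lIf{$c[v] > \Start$}{$\Publish(c[v])$; \Return $v$}
    $i \leftarrow k - |\{u : c[u] > c[v]\}|$\;
    $s \leftarrow \nxt(x,i,v)$\;
    \lIf{$\TAS(t[s]) = 0$}{\Break}
    \lIf{$\Pos \le s$}{$\Publish(s)$; \Return $v$}
  }
  $\Publish(s)$\;
  $y \leftarrow \Below[s]$\;
  \ForEach{successor $r<s$ of $y$, in decreasing order}{
    \lIf{$\TAS(t[r]) = 1$}{\Return $\val(r)$}
  }
  \Return $\val(y)$\;
}
\caption{A linearizable $k$-valued swap}
\label{alg-many}
\end{algorithm}

\begin{theorem}
\label{theorem-many}
For any finite $k\ge2$ and any number of processes,
Algorithm~\ref{alg-many} is a linearizable $k$-valued swap. Each
operation takes $O(k^4)$ steps on integer max registers and
test-and-set bits.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma-slots} we may treat the slot-valued registers as
atomic. Fix a finite execution. We refer to the final loop of $\Swap$
as its \concept{search}. A slot $s$ is \concept{filled} if the first
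access to $t[s]$ is made in the while loop, and the operation that
makes it is the \concept{owner} of $s$. We also count $\mathbf{0}$ as
filled, with no owner.

Every slot is filled before it is passed to $\Publish$. This is clear
for a call by the owner, and it follows by induction for a slot read
from $\Last[v]$. In the remaining case, the caller lost $t[s]$ and then
saw $\Pos\le s$. A search accesses $t[s]$ only after $\Pos$ exceeds $s$,
so the caller lost to an owner.

\medskip\noindent
\emph{Linearizability.}
Assign each owner to the slot it owns, and each other finished
operation to the slot it publishes. Order these operations by slot,
with the owner first in each slot. The slot of an operation exceeds the
value of $\Pos$ when the operation starts, and is at most the value of
$\Pos$ when it finishes. So non-overlapping operations are ordered
correctly.

All operations in slot $s$ have input $\val(s)$, and those other than
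the owner correctly return $\val(s)$. We must show that the owner of
$s$, if it finishes, returns the value of the largest filled slot below
$s$.

Let $p$ be the largest value below $s$ that $\Pos$ ever holds. The owner
computed $s$ as a successor of some $x\le p$, so by \eqref{eq-persist}
$s$ is a successor of $p$. Unless $p=\mathbf{0}$, it was therefore
written to $\Below[s]$ before $\Pos$ reached $p$, and hence before the
owner read $y$. So $y$ is a filled slot with $p\le y<s$. Any filled slot
$r$ with $y<r<s$ was computed as a successor of a value of $\Pos$ that
is at most $p$. By \eqref{eq-persist}, $r$ is a successor of $y$.

Consequently, if the search from $s$ accesses $t[r]$, then no slot
strictly between $r$ and $s$ is filled: the search has been the first
to access each candidate. Two searches from filled slots $s<s'$ thus
cannot both access $t[r]$, because $s$ would lie between $r$ and $s'$.
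So a search gets $1$ from $t[r]$ exactly when $r$ is filled. It stops at
the largest filled slot between $y$ and $s$ if there is one, and
otherwise returns $\val(y)$, as required.

\medskip\noindent
\emph{Step complexity.}
Fix an operation $\Swap(v)$ and its value of $\Start$. Call a value $u$
\concept{fresh} from the moment that $\Last[u]>\Start$. An iteration of
the while loop \concept{fails} if it neither returns nor breaks. At most
one failed iteration ends with $v$ fresh, since the next one returns.
In at most $k-1$ failed iterations does some other value become fresh.

Consider any remaining failed iteration. Throughout it the set $F$ of
fresh values is fixed, and $v\notin F$. The iteration sees
$c[u]>\Start\ge c[v]$ for all $u\in F$, so it chooses $s=\nxt(x,i,v)$
with
\[
i\le k-|F|.
\]
During the iteration $\Pos$ passes $s$. It never equals $s$, since
publishing $s$ would first make $v$ fresh. So some write moves $\Pos$
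from $p<s$ to $s'>s$. Let $u=\val(s')$. The writer has already put $s'$
in $\Last[u]$, so $u\in F$.

Before this write, the owner of $s'$ computed $s'=\nxt(x',i',u)$ from a
value $x'\le p$ of $\Pos$. Since $x'<s<s'$, the slots $x'$ and $s$ agree
before coordinate $i'$. If $i'>i$, all remaining coordinates of $s$
would be zero, giving $s\le x'$. Hence $i'\le i$.

Suppose that $u$ was already fresh when the owner of $s'$ read $x'$.
Then every value it counted in computing $i'$ was fresh and different
from $u$, so $i'\ge k-(|F|-1)>i$, a contradiction. So it read $x'$
before $u$ became fresh. Let $y_u$ be the value of $\Pos$ at the moment
that $u$ became fresh. Then $x'\le y_u\le p<s'$, and
\eqref{eq-persist} gives $s'=\nxt(y_u,i',u)$.

There are $k-1$ choices for $u$ and $k$ for $i'$, and different
iterations give different slots $s'$ because $\Pos$ never decreases. In
all, at most $1+(k-1)+k(k-1)=k^2$ iterations fail. Each iteration makes
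$O(k)$ accesses to slot-valued registers and test-and-set bits, and
publishing and searching make $O(k^2)$ more. By Lemma~\ref{lemma-slots},
these $O(k^3)$ accesses take $O(k^4)$ steps.
\end{proof}

\section{Conclusion}

Whether a third value matters to a swap object depends on what we ask
of an implementation. From max registers and test-and-set bits, any
fixed number of values can be had in constant time if linearizability
is enough. If we require strong linearizability and lock-freedom for
six or more processes, two values can be had and three cannot. This is
the first step of a strict hierarchy that ends at $n+1$ values, all
within consensus number two. Lock-freedom cannot be weakened to
obstruction-freedom here, because registers then give strongly
linearizable implementations of all objects~\cite{HelmiHW2012}.

Corollary~\ref{corollary-main} does not cover two- and three-valued base
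objects with fewer than six processes. We also do not know how much
the $O(k^4)$ bound of Theorem~\ref{theorem-many} can be improved.
Finally, we do not know whether a wait-free strongly linearizable
two-valued swap needs the max register at all, or whether test-and-set
bits and read-write registers would do.

\end{document}
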